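# Deterministic Recognition of Linearizable Quadratic Problems on Totally Unimodular Systems and Rational Matroid Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waddell showed that a quadratic combinatorial optimization problem (QCOP) is linearizable exactly when its quadratic costs extend to an equation valid for the affine hull of a lifted feasible set. His theorem does not say how to find that hull. We compute it in deterministic polynomial time for two classes of feasible sets: the common bases of two matroids given by rational matrices, and the integer solutions of a totally unimodular system. For the first class we also describe the hull by the bounded-order principal minors of a single matrix. Both results extend to polynomial objectives of any fixed degree. The exponent of the running time is a computable function of the degree, but we obtain no explicit bound on it. For two matroids given only by independence oracles, deciding linearizability takes exponentially many queries.

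**Key Words:** linearizable, totally unimodular, matroid intersection, derandomization

## 1 Introduction

A quadratic combinatorial optimization problem has the form

$$\text{QCOP: minimize}\Big\{\sum_i c_ix_i+\sum_{i<j}q_{ij}x_ix_j : x\in F\Big\},$$

where $F\subseteq\{0,1\}^n$ is nonempty. An instance is *linearizable* if its objective agrees on $F$ with an affine function. It can then be solved by any algorithm for linear optimization over $F$. Put

$$P=\{(x,y): x\in F,\ y_{ij}=x_ix_j\ \ \forall\, i<j\}.$$

Waddell [22, Theorem 2.1] proved that an instance is linearizable if and only if some equation

$$\sum_i\bar c_ix_i+\sum_{i<j}q_{ij}y_{ij}=\bar\kappa \tag{1}$$

is valid for $\operatorname{aff}\{P\}$. He noted that describing $\operatorname{aff}\{P\}$ is open for many problems, and named the quadratic transportation problem among those to be studied.

Efficient tests have mostly been found one problem at a time. They are known for the quadratic assignment problem (QAP) with all assignments allowed [14, 23], the bilinear assignment problem [6], spanning trees of certain graphs [5], and paths in acyclic digraphs [4, 12]. We know of no earlier deterministic polynomial-time test even for the QAP with forbidden assignments.

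This paper makes Waddell's criterion effective for two broad classes. For common bases of two rational matrices, we replace validity for $\operatorname{aff}\{P\}$ by an explicit linear system of polynomial size, constructed deterministically. We then compute $\operatorname{aff}\{P\}$ in deterministic polynomial time for every totally unimodular (TU) system. Both results hold for each fixed degree $d$, with an exponent that depends on $d$ and is not explicitly bounded.

The main new ingredient is Lemma 2.1, on lowering the rank of a matrix by changing its diagonal. The strategy of shifting a polynomial until it has a short monomial comes from identity testing [21], and the shift is found by matrix completion [9, 10, 16]. A related use of genericity, under which small principal minors determine large ones, appears in [2]. Our use of Seymour's decomposition [20] draws on [1, 3, 7, 18].

Section 2 treats matroid intersections. Section 3 treats TU systems, lists examples, and shows that efficient linear optimization over $F$ does not by itself yield an efficient test. Section 4 states open questions, and the Appendix proves Lemma 2.1.

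## 2 A Determinantal Characterization of Linearizable QCOPs

For a matrix $K$, let $K_{A,B}$ be the submatrix with rows $A$ and columns $B$, and let $K_A=K_{A,A}$. The *corank* of a square matrix is the dimension of its kernel. We write $x^A=\prod_{j\in A}x_j$.

**Definition 2.1.** *A set $R\subseteq F$ is a* $d$-test set *of $F$ if every polynomial of degree at most $d$ that vanishes on $R$ vanishes on $F$.*

Gaussian elimination reduces a $d$-test set in $\mathbb Z^n$ to at most $\binom{n+d}{d}$ points. The lifts of a 2-test set have affine hull $\operatorname{aff}\{P\}$. Thus linearizability is decided by solving (1) for $(\bar c,\bar\kappa)$ on those points.

**Definition 2.2.** *A square matrix $K$ is* $t$-stable *if, for all pairwise disjoint index sets $A,B,C$ with $|A|=|B|\le t$,*

$$\det K_{A,B}=0\quad\Longrightarrow\quad\det K_{A\cup C,\,B\cup C}=0.$$

**Lemma 2.1.** *For every $r\ge1$ there is a computable integer $t=t(r)$ with the following property. If $K$ is a $t$-stable matrix of order at least $t$ over a field of characteristic zero, then $K+Y$ has corank at least $r$ for some diagonal matrix $Y$ over an extension field.*

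Stability cannot be omitted. A tridiagonal matrix with nonzero entries next to the diagonal has corank at most one, whatever its diagonal.

Let $U,V\in\mathbb Q^{k\times n}$. In this section $F\neq\emptyset$ consists of the incidence vectors of their *common bases*, the $k$-sets of columns that are nonsingular in both matrices. By the Cauchy–Binet formula,

$$D(z):=\det\big(U\operatorname{diag}(z)V^{\top}\big)=\sum_{x\in F}a_xz^x,\qquad a_x\ne0. \tag{2}$$

When $D(z)\neq0$, define

$$K=V^{\top}\big(U\operatorname{diag}(z)V^{\top}\big)^{-1}U,\qquad \mu_S=z^S\det K_S .$$

Fix $d$ and let $t=t(d+1)$. Call $z\in\mathbb Q^n$ *admissible* if its entries are nonzero, $D(z)\ne0$, and $K$ is $t$-stable.

**Theorem 2.2.** *Let $F$ be the set of common bases of two rational matrices, and let $z$ be admissible. A real polynomial $f=\sum_{|A|\le d}f_Ax^A$ vanishes on $F$ if and only if*

$$\sum_{|A|\le d}f_A\,\mu_{A\cup S}=0\qquad\text{for all } S \text{ with } |S|<t. \tag{3}$$

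*Proof.* Let $\partial_A$ denote differentiation in the variables indexed by $A$, and put

$$g(w)=\sum_{x\in F}f(x)a_xw^x=\sum_Af_A\,w^A\,\partial_AD(w).$$

Then $g$ is multilinear, and $g=0$ exactly when $f$ vanishes on $F$. Sylvester's identity gives

$$D(z+s)=D(z)\det\big(I+\operatorname{diag}(s)K\big). \tag{4}$$

Hence $\mu_S=z^S\partial_SD(z)/D(z)$, and the left side of (3) equals $z^S\partial_Sg(z)/D(z)$. This proves necessity.

Now suppose that (3) holds and $g\ne0$. Let $s^S$ be a monomial of least degree in $g(z+s)$. By (3), $|S|\ge t$. Setting $s_j=0$ for $j\notin S$ leaves a nonzero multiple of $s^S$. Substitute $s_j=1/y_j$ for $j\in S$ and multiply by $y^S/D(z)$. The operator $\partial_A$ replaces the rows $A$ of the matrix in (4) by those of $K$. Therefore

$$\sum_Af_A\,z^{A\setminus S}\prod_{j\in A\cap S}(1+z_jy_j)\ \det\big(K+Y^{S\setminus A}\big)_{S\cup A} \tag{5}$$

is a nonzero constant polynomial in $y$. Here $Y^{B}$ is diagonal, with entries $y_j$ on $B$ and zeros elsewhere.

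The matrix $K_S$ is $t$-stable. By Lemma 2.1, we can choose $y$ in an extension of $\mathbb R$ so that $(K+Y^S)_S$ has corank at least $d+1$. The matrix in the $A$-th term of (5) arises from it by changing $|A\cap S|$ diagonal entries and adding $|A\setminus S|$ row–column pairs. Each such operation lowers the corank by at most one. Since $|A|\le d$, every determinant in (5) vanishes, a contradiction. □

**Theorem 2.3.** *Fix $d$. Given two rational matrices with a common base, an admissible $z$ and a $d$-test set of their common bases can be computed in deterministic polynomial time.*

*Proof.* Nonsingularity of a matrix whose entries are rational numbers or distinct indeterminates can be decided in deterministic polynomial time [9, 16]. For $Z=\operatorname{diag}(z)$ and constant matrices $N,U',V'$,

$$\det\big(N+U'ZV'^{\top}\big)=\det\begin{pmatrix}N&U'&0\\0&I&Z\\V'^{\top}&0&I\end{pmatrix}.$$

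We can therefore decide whether a polynomial of this form is zero, also after some variables have been given rational values.

For disjoint $A,B$ of equal size, let $D_{A,B}(z)$ be the determinant of $UZV^\top$ bordered by the columns $B$ of $U$, the rows $A$ of $V^\top$, and a zero corner. It has the form above, and it equals $\pm D(z)\det K_{A,B}$ when $D(z)\neq 0$. For $C$ disjoint from $A\cup B$, we have $\partial_CD_{A,B}=\pm D_{A\cup C,B\cup C}$.

List the nonzero polynomials $D_{A,B}$ with $|A|=|B|\le t$, including $D$ itself. Their number $\ell$ is polynomial in $n$. Choose $z_1,z_2,\dots$ in turn from $\{1,\dots,\ell+1\}$ so that all of them stay nonzero. This is possible because a nonzero multilinear polynomial excludes at most one value at each step. If $\det K_{A,B}=0$ at the final point, with $|A|=|B|\le t$, then $D_{A,B}$ is identically zero. So are its derivatives, and $z$ is admissible.

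Theorem 2.2 now gives the space of all multilinear polynomials of degree at most $d$ vanishing on $F$. Given $f$ outside this space, we find $x\in F$ with $f(x)\ne0$ as follows. Replace each column of $U$ in turn by zero, and keep the change if $f$ is still nonzero at some common base. This is tested by the procedure just described. Any such base remaining at the end uses all surviving columns, so these columns form the required base.

Finally, start from $R=\emptyset$. While some multilinear $f$ of degree at most $d$ vanishes on $R$ but not on $F$, add a point where $f\neq0$. Each round lowers the dimension of the space vanishing on $R$, so there are polynomially many rounds. □

We make two remarks. First, for $d=2$, Theorem 2.2 says that an instance is linearizable if and only if the system

$$\sum_i\bar c_i\,\mu_{S\cup\{i\}}+\sum_{i<j}q_{ij}\,\mu_{S\cup\{i,j\}}=\bar\kappa\,\mu_S\qquad(|S|<t(3))$$

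has a solution $(\bar c,\bar\kappa)$. The linearized objective is then $\bar\kappa+\sum_i(c_i-\bar c_i)x_i$.

Second, a randomized test follows at once by evaluating $g$ at a random point. The difficulty for a deterministic test is that the coefficients in (2) have mixed signs and can cancel. Stability prevents this cancellation from persisting to high order.

## 3 Linearizable Instances on Totally Unimodular Systems

Section 3.1 handles the basic cases. Section 3.2 decomposes a TU system into basic pieces, and Section 3.3 combines their test sets. Section 3.4 gives examples and a lower bound.

### 3.1 Background and Basic Systems

A *configuration* is a finite set $\mathcal C$ of nonzero linear forms on $\mathbb R^n$, taken up to sign. It is *unimodular* if every member is an integer combination of every basis chosen from $\mathcal C$. Equivalently, the *coordinate matrix*, whose rows express the nonbasic members in such a basis, is TU.

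An *interface* is a set $\emptyset$, $\{\alpha\}$, or $\{\alpha,\beta,\alpha+\beta\}$ with $\alpha,\beta$ independent. A unimodular configuration containing an interface $Z$ has no further members in the span of $Z$, since $\alpha+\beta$ and $\alpha-\beta$ would give determinant $\pm2$.

Given integer bounds $l_\gamma\le u_\gamma$, let $Y(\mathcal C)$ be the set of integer vectors $(y_\gamma)_{\gamma\in\mathcal C}$ that satisfy these bounds and all linear dependencies among the forms.

A unimodular configuration is *basic* if its rank is at most five, or if a coordinate matrix or its transpose is a network matrix. In the last two cases the forms are, respectively, the arc flows of a circulation or the potential differences along the arcs of a digraph.

**Lemma 3.1.** *Fix $d$ and $k$. If $\mathcal C$ is basic, its bounds lie in $[-d,d]$, and $Y(\mathcal C)\neq\emptyset$, then a $k$-test set of $Y(\mathcal C)$ can be computed in deterministic polynomial time.*

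*Proof.* For rank at most five, enumerate $Y(\mathcal C)$.

For circulations, replace each arc $e$ by $u_e-l_e$ copies. Assign each copy to its head or its tail, and let $y_e$ be $l_e$ plus the number assigned to the head. Conservation at a node $p$ says that $p$ receives exactly $u(\delta^+(p))-l(\delta^-(p))$ copies. These assignments are the common bases of two partition matroids, both represented over $\mathbb Q$ by Vandermonde blocks. They map affinely onto $Y(\mathcal C)$, so the image of a test set from Theorem 2.3 suffices.

For potentials we use closure under minimum, as in [15]. Fix the potential of a root at zero. The feasible potentials $\pi$ lie in $[-dn,dn]$ and are closed under componentwise minimum. On them, a polynomial of degree at most $k$ is a linear combination of indicators of conditions "$\pi_p\ge c_p$ for all $p\in S$", with $|S|\le k$ and integers $|c_p|\le dn$. Each satisfiable condition is equivalent to $\pi\ge\pi^*$, where its least feasible solution $\pi^*$ is found by linear programming.

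These points $\pi^*$ form a test set. Indeed, a nonzero combination of the distinct indicators of $\pi\ge\pi^*$ is nonzero at a minimal $\pi^*$ that has a nonzero coefficient. □

### 3.2 A Tree of Basic Systems

We use Seymour's theorem [20] in the form of [17, Theorem 15]. For a TU matrix $N$, one of the following holds, and the case and its data can be found in polynomial time.

1. $N$ or $N^\top$ is a network matrix.
2. $N$ reduces to one of two $5\times5$ matrices by sign changes and by deleting rows or columns that have at most one nonzero entry or that repeat another up to sign.
3. After permutations and at most one pivot,
$$N=\begin{pmatrix}N_1&u_1v_2^\top\\u_2v_1^\top&N_2\end{pmatrix},\qquad\text{where both}\quad\begin{pmatrix}N_i&u_i&u_i\\v_i^\top&0&1\end{pmatrix}\quad\text{are TU}$$
and each $N_i$ has at least two columns.

Trees of the following kind appear in [1, 7]. We prove the version needed here.

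**Lemma 3.2.** *Let $\mathcal C$ be unimodular and contain the forms $x_1,\dots,x_n$. In polynomial time one can find a tree, a basic configuration $\mathcal C_v$ for each node, and an interface $Z_{vw}\subseteq\mathcal C_v\cap\mathcal C_w$ for each edge, such that:*

*(a) $\mathcal C\subseteq\bigcup_v\mathcal C_v$;*

*(b) the spans of the forms on the two sides of an edge $vw$ intersect exactly in $\operatorname{span}Z_{vw}$;*

*(c) the union of the $\mathcal C_v$ over any subtree is unimodular.*

*Proof.* We first split a piece of rank $\rho\ge6$ that is not in case 1. The split consists of unimodular configurations $\mathcal C_1,\mathcal C_2$ of smaller rank that cover the piece and lie in its span. They share an interface $Z$, and their spans meet in $\operatorname{span}Z$.

In case 2, the first deletion is of a column, because the forms are distinct and nonzero. Let $\xi$ be the basis form of that column.

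- If the column is zero, take $\mathcal C_2=\{\xi\}$ and $Z=\emptyset$.
- If $\xi$ occurs only in the row $\pm\xi+\alpha$, take $\mathcal C_2=\{\xi,\alpha,\pm\xi+\alpha\}$ and $Z=\{\alpha\}$.
- If the column repeats that of $\xi'$ up to sign, put $\alpha=\xi\pm\xi'$ with that sign. Take $\mathcal C_2=\{\xi,\xi',\alpha\}$ and $Z=\{\alpha\}$.

In each instance, $\mathcal C_1$ consists of $Z$ and the remaining forms.

In case 3, a pivot is a change of basis. Let $\xi_1,\xi_2$ be the two groups of basis forms, and put $\alpha_i=v_i^\top\xi_i$. Take $Z=\{\alpha_1,\alpha_2,\alpha_1+\alpha_2\}$, omitting $\alpha_i$ and the sum if the off-diagonal block containing $v_i$ is zero. Let $\mathcal C_i$ consist of $\xi_i$, the $i$-th group of rows, and $Z$. It is unimodular because the matrix with rows $(N_i\ u_i)$, $(v_i^\top\ 0)$, $(v_i^\top\ 1)$ is TU. For a minor using both of the last two rows, this is seen by subtracting one from the other.

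Start with one node and split until all pieces are basic, joining the two halves by an edge with interface $Z$. Every older interface at the split node lies in one half. Indeed, if two of its members lie in $\mathcal C_1$ and the third in $\mathcal C_2$, then the third lies in $\operatorname{span}Z$ and hence in $Z$. Attach its edge to that half.

A split does not increase the sum of the squared ranks, since $(\rho-1)^2+3^2\le\rho^2$. Hence there are at most $n^2$ pieces. A split also preserves the identity

$$\sum_v\operatorname{rank}\mathcal C_v-\sum_{vw}\operatorname{rank}Z_{vw}=n.$$

The corresponding expression for one side of an edge bounds the dimension of that side's span. This gives (b).

For (c), it suffices to show that the union of unimodular $\mathcal C_1,\mathcal C_2$ is unimodular when they share an interface $Z$ and their spans meet in $\operatorname{span}Z$. Partition a basis of the union into $\mathcal B_1\subseteq\mathcal C_1$ and $\mathcal B_2\subseteq\mathcal C_2$. Then $\operatorname{span}Z$ is the direct sum of its intersections with $\operatorname{span}\mathcal B_1$ and $\operatorname{span}\mathcal B_2$.

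Each intersection is spanned by members of $Z$. Otherwise it is a line avoiding $\alpha,\beta,\alpha+\beta$. Unimodularity then forces $\beta\equiv\alpha$ modulo $\operatorname{span}\mathcal B_i$, so $\alpha+\beta$ has a coordinate 2 in a basis containing $\mathcal B_i\cup\{\alpha\}$. This is impossible.

Thus $\mathcal B_1\cup\mathcal B_2$ generates $Z$ over the integers. Since $\mathcal B_i\cup Z$ contains a basis of $\mathcal C_i$, it generates each $\mathcal C_i$ as well. □

### 3.3 Computing the Affine Hull

**Theorem 3.3.** *Fix $d\geq1$. Let $T$ be TU, let $b$ be integral, and suppose that $F=\{x\in\mathbb Z^n:Tx\le b\}$ is nonempty. A $d$-test set of $F$ can be computed in deterministic polynomial time. In particular, for binary $F$ one can compute $\operatorname{aff}\{P\}$, decide linearizability of a rational instance, and find a linearization when one exists, all in deterministic polynomial time.*

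*Proof.* Translate so that $0\in F$. Apply Lemma 3.2 to the nonzero rows of $T$ and the forms $x_i$, and let $\mathcal D=\bigcup_v\mathcal C_v$.

The matrix of $\mathcal D$ is TU. By conformal decomposition [18, Lemma 7], every $x\in F$ is a sum of integer vectors on which all $\gamma\in\mathcal D$ take values in $\{0,\pm1\}$, and every subsum lies in $F$. A polynomial of degree at most $d$ that vanishes on the subsums of at most $d$ terms also vanishes at $x$. We may therefore add the constraints $|\gamma(x)|\le d$ for all $\gamma\in\mathcal D$.

Let $l_\gamma$ and $u_\gamma$ be the extreme values of $\gamma$ on the resulting set, computed by linear programming. That set is now identified with $Y(\mathcal D)$. Root the tree. Let $Z_v$ be the interface above $v$, empty at the root, and let $\mathcal D_v$ be the union over the subtree rooted at $v$. A *state* of $v$ is an element of $Y(Z_v)$.

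*Every state extends to $Y(\mathcal D_v)$.* Suppose $Z_v=\{\alpha,\beta,\alpha+\beta\}$, and consider the linear relaxation of $Y(\mathcal D_v)$. By unimodularity, each of its edge directions can be scaled so that all forms take values in $\{0,\pm1\}$. One of $\alpha,\beta,\alpha+\beta$ is therefore constant along it. Hence the projection to $Z_v$ is cut out by the extreme values of these three forms, which are their bounds. So each state has a real extension, and total unimodularity gives an integer one. For $|Z_v|\le1$ the projection is an interval or a point, and the same conclusion holds. This hexagonal structure is also used in [18].

Working upward, we compute a $d$-test set $R_v(\sigma)$ for the extensions of each state $\sigma$ to $Y(\mathcal D_v)$. By Lemma 3.2(b), an extension consists of some $y\in Y(\mathcal C_v)$ extending $\sigma$, together with independent extensions of $y|_{Z_w}$ for the children $w$.

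A *selector* $s$ picks a point $s(w,\tau)\in R_w(\tau)$ for each child $w$ and state $\tau$. Fix a default selector, and consider the polynomially many selectors that differ from it in at most $d$ places. Let $\psi_s(y)$ extend $y$ by the points $s(w,y|_{Z_w})$. Each coordinate of $\psi_s(y)$ depends on at most two coordinates of $y$, each lying in $[-d,d]$. By interpolation, it is a polynomial of degree at most $4d$.

Use Lemma 3.1 to compute a $4d^2$-test set $R$ of $\{y\in Y(\mathcal C_v):y|_{Z_v}=\sigma\}$, and set

$$R_v(\sigma)=\bigcup_s\psi_s(R).$$

Suppose $f$ has degree at most $d$ and vanishes on this set. Then $f\circ\psi_s$ vanishes at every $y$ extending $\sigma$. Fix such a $y$. On $\prod_wR_w(y|_{Z_w})$, the function $f$ vanishes wherever at most $d$ factors differ from the default. Each monomial involves at most $d$ factors, so inclusion–exclusion shows that $f$ vanishes on the whole product. The test set property then lets us replace the factors, one at a time, by the full sets of extensions.

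Thus $R_v(\sigma)$ is a $d$-test set. Reducing it by Gaussian elimination at every node keeps the total time polynomial. The set at the root is the required one. □

### 3.4 Examples and a Limitation

Theorem 3.3 covers the QAP with arbitrary forbidden assignments, directed cycle covers, bilinear assignment, paths in acyclic digraphs, and stable sets of bipartite graphs. It also covers integer transportation and flow problems with data written in binary, because it allows general integer variables. Theorem 2.3 covers spanning trees, arborescences, and spanning trees with a prescribed number of edges of each color, in arbitrary graphs.

Linear optimization over the common bases of two matroids is efficient even when they are given only by independence oracles. The next result shows that Theorem 2.3 does not extend to that setting. It uses the standard device of hiding one base [11, 13].

**Proposition 3.4.** *Let $k\ge4$. Any deterministic algorithm that decides linearizability over the common bases of two oracle matroids on $2k$ elements makes at least $2^{k-1}$ queries on some instance.*

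*Proof.* Take pairs $\{a_i,b_i\}$ for $1\le i\le k$. Let $\mathcal G$ consist of the $k$-sets containing exactly one whole pair. If $\mathcal H$ is a family of transversals, no two of which differ in exactly one pair, then $\mathcal G$ and the transversals outside $\mathcal H$ are the bases of a matroid. This is a tipless spike [19, Section 1.5].

Call a transversal odd or even according to its number of $a$'s. Take $\mathcal H$ to be the odd transversals in the first matroid and the even ones in the second. The common bases are $\mathcal G$, and on them $f=\sum_ix_{a_i}x_{b_i}$ equals 1. So $f$ is linearizable.

Removing one even transversal $H$ from the second family changes only the answer to the query $H$. It adds a common base at which $f=0$. An affine function constant on $\mathcal G$ has equal coefficients within each pair and across pairs, so it takes the same value at $H$. Thus $f$ is no longer linearizable, and all $2^{k-1}$ even transversals must be queried. □

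## 4 Conclusions and Future Research

For TU systems and rational matroid intersections, the affine hull in Waddell's criterion can be computed in deterministic polynomial time, as can its analogue in every fixed degree. For oracle matroid intersections it cannot.

Two questions remain. First, our proof gives no explicit bound on $t(r)$, so the algorithms are of theoretical interest. A small bound on $t(3)$ would make Theorem 2.2 practical. Second, we do not treat perfect matchings in nonbipartite graphs. A version of Lemma 2.1 for Pfaffians would be a natural first step toward them.

## 5 Appendix

**Proof of Lemma 2.1.** Fix $r$. All fields have characteristic zero, and all index sets are ordered. We write $A<B$ when every element of $A$ precedes every element of $B$, and $K/C$ for the Schur complement of $K_C$ in $K$. Call $K$:

- *stable* if it is $t$-stable for all $t$;
- *bad* if no change of its diagonal, over any extension field, gives corank at least $r$;
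- *free* if its diagonal entries are algebraically independent over the field generated by its other entries.

For pairwise disjoint $A,B,C$ with $|A|=|B|$, and $Y=\operatorname{diag}(y)$,

$$\det(K+Y)_{A\cup C,B\cup C}=\sum_{C'\subseteq C}\pm\,y^{C\setminus C'}\det K_{A\cup C',B\cup C'}. \tag{6}$$

Hence $t$-stability, like badness, does not depend on the diagonal. If $K$ is free, so are its principal submatrices and Schur complements. Moreover,

$$\det(K/C)_{A,B}=\pm\det K_{A\cup C,B\cup C}\,/\det K_C,$$

and by (6) this vanishes only if $\det K_{A,B}=0$. It follows that $K/C$ inherits $t$-stability. It also inherits badness, since Schur complementation preserves corank.

A counterexample for $t$ thus yields a free, stable, bad matrix of order exactly $t$. We assume that such matrices exist for every order and derive a contradiction. Their existence for a given order is decidable by quantifier elimination in algebraically closed fields, so $t(r)$ is then computable.

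The *type* of a free matrix of order $c$ is the prime ideal of rational polynomials, in $c(c-1)$ variables, that vanish at its off-diagonal entries. It determines the types of all principal submatrices and Schur complements. Letting the $j$-th diagonal entry tend to infinity shows that

$$\operatorname{type}(K/j)\subseteq\operatorname{type}(K\text{ with index }j\text{ deleted}). \tag{7}$$

We use twice that a surjection of finitely generated domains over $\mathbb Q$ is an isomorphism if it does not lower the transcendence degree.

**Step 1: Homogeneous counterexamples.** *There are prime ideals $\mathcal I_c$ such that a free matrix $K$ of type $\mathcal I_c$ is stable and bad, and $K/j$ has type $\mathcal I_{c-1}$ for every index $j$.*

We use the Ramsey construction of indiscernibles [8]. Enumerate all pairs $(c,p)$, where $p$ is a rational polynomial in the off-diagonal entries of a matrix of order $c$. For a counterexample $K$, let $K[T]$ be its Schur complement onto $T$.

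For each $k$, Ramsey's theorem gives a counterexample $K$ and a $k$-set $H$ with the following property. For each of the first $k$ pairs $(c,p)$, the truth of $p(K[T])=0$ is the same for all $c$-subsets $T\subseteq H$. Pass to a subsequence on which every such truth value is eventually constant. Let $\mathcal I_c$ consist of the polynomials that eventually vanish. It is a prime ideal.

Stability is a Boolean combination of finitely many polynomial equations. So is badness, by quantifier elimination. Both properties therefore pass to $\mathcal I_c$. The condition $p(K/j)=0$ is also equivalent to finitely many equations in the off-diagonal entries of a free $K$. Since $K[T]/j=K[T\setminus j]$, the last assertion follows.

**Step 2: Widely spaced submatrices.** For $b=(b_0,\dots,b_c)$, take a free matrix of type $\mathcal I_{c+\sum b_i}$. Keep $c$ indices, deleting $b_0$ before the first, $b_1$ between the first two, and so on. Let $\mathcal I_c^{b}$ be the resulting type.

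By (7) and Step 1, $\mathcal I_c^{b}$ increases with each $b_i$. By the Noetherian property, there is a prime ideal $\mathcal J_c$ that contains every $\mathcal I_c^b$ and equals it whenever all $b_i$ are large enough. Stability gives the following fact:

$$\text{a minor with disjoint row and column sets lies in }\mathcal J_c\text{ if and only if it lies in }\mathcal I_c. \tag{8}$$

Deleting a kept index, or taking the Schur complement at it, leaves all gaps large. Both operations therefore take type $\mathcal J_c$ to type $\mathcal J_{c-1}$. Passing to a direct limit, we obtain a free matrix $W$ indexed by $\mathbb Q$ whose principal submatrices of order $c$ all have type $\mathcal J_c$. Let $\delta(c)$ be the transcendence degree of the off-diagonal entries of such a submatrix.

The aim of Steps 3–5 is to show that a consecutive block already has type $\mathcal J_c$, once a bounded number of indices is deleted around it.

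**Step 3: The growth of $\delta$.** In this step, "entry" means off-diagonal entry.

Order the positions by larger index, then by smaller index, with upper before lower. Then $\delta(c)$ counts the entries that are transcendental over all earlier ones. Encode a position with indices $i<j$ by the triple $(i-1,\,j-i-1,\,c-j)$. Inserting an index preserves algebraic dependence, so in each triangle the triples of dependent entries form an upward closed subset of $\mathbb N^3$. Thus $\delta(c)$ is the sum of the Hilbert functions, in degree $c-2$, of two monomial quotients in three variables. For large $c$ it is a polynomial of degree at most two.

Take $L<\{g,h\}<R$ with $g<h$ and $|L|=|R|=m$. Consider the transcendence degree of $(W_{gh},W_{hg})$ over the other entries of $W_{L\cup\{g,h\}\cup R}$. It is nonincreasing in $m$, so it equals a constant $\lambda\in\{0,1,2\}$ for large $m$. We claim that, for large $m$ and all $c\geq 0$,

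$$\delta(2m+c)=\delta(2m)+c\nu+\lambda\binom c2,\qquad\nu=\delta(2m+1)-\delta(2m). \tag{9}$$

The inequality $\le$ follows by placing $c$ indices between $L$ and $R$ and adding the contributions of single indices and of pairs. Both sides are polynomials in $c$ of degree at most two that agree at $c=0,1$. It remains to prove $\delta(c)\ge\lambda\binom c2$.

Fix $g<h$, and let $\Omega=\mathbb Q\setminus[g,h)$. Let $\mathcal A$ be the set of entries within $\Omega$, let $\mathcal P$ be those between $g$ and $\Omega$, and let $\mathcal B$ be all entries not involving $g$.

Members of $\mathcal B$ that are algebraically independent over $\mathbb Q(\mathcal A)$ remain so over $\mathbb Q(\mathcal A,\mathcal P)$. Indeed, a nontrivial relation uses finitely many indices. Replacing $g$ by a slightly smaller rational preserves their order, and gives a nontrivial relation over $\mathbb Q(\mathcal A)$. By the symmetry of algebraic independence, members of $\mathcal P$ that are independent over $\mathbb Q(\mathcal A)$ remain so over $\mathbb Q(\mathcal B)$.

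Extend a transcendence basis of $\mathcal P\setminus\{W_{gh},W_{hg}\}$ over $\mathbb Q(\mathcal A)$ by $\lambda$ of these two entries. We conclude that $(W_{gh},W_{hg})$ has transcendence degree at least $\lambda$ over all entries with an index outside $[g,h]$. Adding the pairs of a $c$-set in order of decreasing $h-g$ gives $\delta(c)\ge\lambda\binom c2$. This proves (9).

**Step 4: A tangent space bound.** Call the upper triangle *thin* if $\det W_{A,B}=0$ for some $A<B$ of equal size. All such minors of that size then vanish. Define thinness of the lower triangle in the same way, with $A>B$.

Let $X$ be free of type $\mathcal J_{2m+2}$ on $L<\{g,h\}<R$, where $|L|=|R|=m$. Let $\mathcal E(X)$ be the space of matrices $E$ supported on $(g,h)$ and $(h,g)$ such that:

- $E$ is zero in every thin triangle;
- for all $p\in\mathcal J_{2m}$, the derivative of $p(X/\{g,h\})$ in direction $E$ is zero.

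Its dimension $e(m)$ depends only on $m$. *We claim that $e(m)\le\lambda$ for large $m$.*

Take $L<M<R$, each of size $m$. Put $O=L\cup R$ and $N=W_{O\cup M}/M$. For $g<h$ in $M$, the matrix $X=W_{O\cup M}/(M\setminus\{g,h\})$ has type $\mathcal J_{2m+2}$, and $X/\{g,h\}=N$. Perturbing $W_{gh}$ and $W_{hg}$ changes only the same two entries of $X$, by the same amounts.

Let $\mathcal E$ be the direct sum of the spaces $\mathcal E(X)$ over all these pairs. It has dimension $e(m)\binom m2$. The derivative of $N$ in direction $E\in\mathcal E$ is

$$\Phi(E)=W_{O,M}\,W_M^{-1}\,E\,W_M^{-1}\,W_{M,O}.$$

For $O'\subseteq O$, the off-diagonal part of $\Phi(E)_{O'}$ is tangent to the variety of $\mathcal J_{|O'|}$ at the generic point given by $N_{O'}$. Hence the matrices $\Phi(E)_{O'}$ lie in a space of dimension $\delta(|O'|)+|O'|$. There are three cases.

- *Neither triangle is thin.* Then $W_{L,M}$ and $W_{M,L}$ are invertible, so $E\mapsto\Phi(E)_L$ is injective. By (9), $e(m)\binom m2\le\delta(m)+m=\lambda\binom m2+O(m)$. Since $e(m)$ is an integer, the claim follows.
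- *Exactly one triangle is thin.* Then $e(m)\le1$, so we may assume $\lambda=0$. Either $W_{L,M}$ and $W_{M,R}$ are invertible, or $W_{R,M}$ and $W_{M,L}$ are. Thus $\Phi$ is injective, and $e(m)\binom m2\le\delta(2m)+2m=O(m)$. So $e(m)=0$ for large $m$.
- *Both triangles are thin.* Then $e(m)=0$ by definition.

**Step 5: A bounded border suffices.** Fix $m$ large enough for Steps 3 and 4, and so that every thin triangle has a vanishing minor of order at most $m$. Fix $b$ so that gaps of size at least $b$ give the types $\mathcal J_{2m}$ and $\mathcal J_{2m+1}$. Put $\ell=2m+(2m+2)b$.

For any $c\geq1$, let $K$ be free of type $\mathcal I_{c+\ell}$. Choose a consecutive block $C$ of $c$ indices and sets $L<C<R$ of size $m$, so that each of the $2m+2$ remaining gaps has $b$ indices. Put $O=L\cup R$. *We claim that $K_{O\cup C}$ has type $\mathcal J_{2m+c}$.* Identify the indices with rationals in the same order, so that $K$ can be compared with $W$.

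Fix $g<h$ in $C$ and let $X=K_{O\cup\{g,h\}}$. Its type contains $\mathcal I_{2m+2}$ and is contained in $\mathcal J_{2m+2}$. The matrices $X_O$ and $X/\{g,h\}$ have type $\mathcal J_{2m}$. Both $X_{O\cup\{g\}}$ and $X_{O\cup\{h\}}$ have type $\mathcal J_{2m+1}$.

The off-diagonal entries of $X$ other than $X_{gh}$ and $X_{hg}$ therefore have transcendence degree at most $\delta(2m)+2\nu$. By (9) and the definition of $\lambda$, the corresponding entries of $W$ have exactly this degree. So the specialization from $X$ to $W$ is an isomorphism on the ring they generate. Identify the two fraction fields, adjoin the free diagonal entries, and call the result $\mathbb F$.

Let $\mathfrak p\subseteq\mathbb F[u,v]$ be the ideal of $(X_{gh},X_{hg})$. It vanishes at $(W_{gh},W_{hg})$. Every tangent vector to its variety at that point satisfies both conditions of Step 4:

- Suppose the upper triangle is thin, and let $\rho+1$ be the least order of a vanishing minor. Take $A\subseteq L$ and $B\subseteq R$ of size $\rho$. By (8), $\det X_{A\cup\{g\},\{h\}\cup B}=0$. This equation is linear in $u$, does not involve $v$, and has leading coefficient $\pm\det X_{A,B}\neq0$. So the tangent vector is zero at $(g,h)$. The lower triangle is symmetric.
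- For $p\in\mathcal J_{2m}$, the ideal $\mathfrak p$ contains the numerator of $p(X/\{g,h\})$, written as a function of $u$ and $v$. Its denominator, a power of the determinant of the $\{g,h\}$ block, is nonzero at $W$. This gives the second condition.

A tangent space has dimension at least that of the variety. Hence $(X_{gh},X_{hg})$ has transcendence degree at most $e(m)\le\lambda$ over $\mathbb F$. Since the diagonal is free, the same bound holds over the other off-diagonal entries of $X$.

Summing over indices and pairs in $C$, the off-diagonal entries of $K_{O\cup C}$ have transcendence degree at most $\delta(2m)+c\nu+\lambda\binom c2$. By (9), this equals $\delta(2m+c)$. The type of $K_{O\cup C}$ is contained in $\mathcal J_{2m+c}$, so the two are equal. In particular, $K_C$ has type $\mathcal J_c$, and $\ell$ does not depend on $c$.

**Step 6: The contradiction.** *For every $k$ and every finite $J\subset\mathbb Q$, there are a finite set $T$ disjoint from $J$ and diagonal entries on $T$ for which $W_{T,T\cup J}$ has a left kernel of dimension at least $k$.*

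For $k=0$, take $T=\emptyset$. To pass from $k$ to $k+1$, choose a set $T_2$ of $|J|+k+1$ indices outside $J$. Apply the statement for $k$ and $J\cup T_2$ to obtain $T_1$. If the left kernel of $W_{T_1,T_1\cup J}$ has dimension greater than $k$, take $T=T_1$.

Otherwise its row space has codimension $|J|+k$. Some vector $w$ supported on $T_1\cup T_2$, and not zero on $T_2$, then annihilates the columns $T_1\cup J$. Let $T_2'$ be its support in $T_2$. Choose the diagonal entries on $T_2'$ so that $w$ annihilates those columns too. The previous $k$ kernel vectors vanish on $T_2'$, so they are unaffected and are independent of $w$. Thus $T=T_1\cup T_2'$ works.

Apply this with $k=r+\ell$ and $J=\emptyset$, and put $c=|T|$. The block $K_C$ of Step 5 has the same type as $W_T$, so some change of its diagonal gives corank at least $r+\ell$. Restoring the other $\ell$ rows and columns of $K$ lowers the corank by at most $\ell$. Hence $K$ is not bad, contrary to Step 1. □

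## References

Statement numbers in [17] and [18] refer to the arXiv versions.

[1] M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. *Mathematics of Operations Research*, 47, 2022.

[2] A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.

[3] S. Artmann, R. Weismantel, and R. Zenklusen. A strongly polynomial algorithm for bimodular integer linear programming. *STOC*, 2017.

[4] E. Çela, B. Klinz, S. Lendl, G. Woeginger, and L. Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. *Mathematical Programming*, 2024.

[5] A. Ćustić and A. Punnen. A characterization of linearizable instances of the quadratic minimum spanning tree problem. *Journal of Combinatorial Optimization*, 35:436–453, 2018.

[6] A. Ćustić, V. Sokol, A. Punnen, and B. Bhattacharya. The bilinear assignment problem: complexity and polynomially solvable special cases. *Mathematical Programming*, 166:185–205, 2017.

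[7] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM Journal on Computing*, 43, 2014.

[8] A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae*, 43:50–68, 1956.

[9] J. Geelen. Maximum rank matrix completion. *Linear Algebra and its Applications*, 288:211–217, 1999.

[10] N. Harvey, D. Karger, and K. Murota. Deterministic network coding by matrix completion. *SODA*, 2005.

[11] F. Hörsch, A. Imolay, R. Mizutani, T. Oki, and T. Schwarcz. Problems on group-labeled matroid bases. arXiv:2402.16259, 2024.

[12] H. Hu and R. Sotirov. The linearization problem of a binary quadratic problem and its applications. *Annals of Operations Research*, 307, 2021.

[13] P. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[14] S. Kabadi and A. Punnen. An $O(n^4)$ algorithm for the QAP linearization problem. *Mathematics of Operations Research*, 36:754–761, 2011.

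[15] M. Mastrolilli. The complexity of the ideal membership problem for constrained problems over the Boolean domain. arXiv:1904.04072, 2019.

[16] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[17] M. Nägele, C. Nöbel, R. Santiago, and R. Zenklusen. Advances on strictly $\Delta$-modular IPs. *Mathematical Programming*, 2025. arXiv:2302.07029.

[18] M. Nägele, R. Santiago, and R. Zenklusen. Congruency-constrained TU problems beyond the bimodular case. *Mathematics of Operations Research*, doi:10.1287/moor.2023.1381. arXiv:2109.03148.

[19] J. Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

[20] P. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[21] A. Shpilka and I. Volkovich. Read-once polynomial identity testing. *Computational Complexity*, 24, 2015.

[22] L. Waddell. A polyhedral characterization of linearizable quadratic combinatorial optimization problems. *Discrete Applied Mathematics*, 376:281–293, 2025.

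[23] L. Waddell and W. Adams. Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. *Discrete Optimization*, 51, 2024.
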